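\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\ii}{\mathrm i}
\newcommand{\Rem}{\mathcal R}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}

\title{Decomposing the powers of a polynomial over a polytope:\\ the asymptotic Handelman degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the growth rate of the Handelman degree of the powers $f^k$ of a polynomial $f$ that is positive on a polytope. It is the best exponent in a H\"older inequality that compares one complex value of $f$ with a geometric mean of real values. For degree $D$ and dimension $d$, the worst case has order exactly $dD^2\fmax/\fmin$. On simplices and boxes the dimension drops out of this bound, although on boxes it cannot be removed for $f$ itself.
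\end{abstract}

\section{Introduction}

Let $P=\{x\in\R^d: g_1(x)\ge0,\dots,g_n(x)\ge0\}$ be a polytope with nonempty interior $P^\circ$, where the $g_i$ are nonconstant affine functions. Let $f$ be a real polynomial of degree $D\ge1$ that is strictly positive on $P$. Denote its extreme values on $P$ by $\fmin$ and $\fmax$, and put $\kappa:=\fmax/\fmin$. By Handelman's theorem \cite{Han}, for some $t$ there is a decomposition
\[
f=\sum_{|\alpha|\le t}c_\alpha\, g_1^{\alpha_1}\cdots g_n^{\alpha_n},\qquad c_\alpha\ge0 .
\]
Let $h(f)$ be the least such $t$. Since $h(f_1f_2)\le h(f_1)+h(f_2)$, the limit
\[
\rho(f):=\lim_{k\to\infty}\frac{h(f^k)}k=\inf_k\frac{h(f^k)}k
\]
exists. We call it the \emph{asymptotic Handelman degree}, and our aim is to compute it.

The question comes from De Loera, Dutra and K\"oppe \cite{DDK}, who approximate $\fmax$ by means of the integrals $\int_Pf^k\,dx$ for large $k$. Their algorithm decomposes a shift of $f$ and raises the decomposition to the power $k$. They remark that one could also take the power first. The first order of operations needs degree $kh(f)$, and the second needs degree $(\rho(f)+o(1))k$. Thus $\rho$ measures what the interchange can save.

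We first recall what is known about $h(f)$. On a simplex, the estimates of de Klerk, Laurent and Parrilo \cite{KLP}, which underlie the guarantee in \cite{DDK}, give $h(f)=O\big(D^{D+2}\binom{2D-1}{D}\kappa\big)$. Bounds for boxes appear in \cite{KL} and depend on the dimension. The bounds for general polytopes in \cite{PR}, and for related certificates in \cite{HVZ}, depend on the defining inequalities. On an interval, $h$ is the Lorentz degree, whose behavior under products was studied in \cite{Erd,Ait}.

The closest earlier work concerns powers with positive coefficients. De Angelis \cite{DA}, in one variable, and Tan and To \cite{TT}, in several, characterized the forms $F$ whose large powers have all coefficients positive. Their main condition is $|F(z)|<F(|z_1|,\dots,|z_n|)$; see \cite{TT2,MS} for extensions. For our problem this is the case of a simplex, where a homogeneous decomposition of given degree is unique. On other polytopes the $g_i$ satisfy linear relations, so there is no distinguished list of coefficients to test. We will see that new obstructions appear there.

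By a \emph{random point} we mean a random vector $X$ with values in a compact subset of $P^\circ$. For a polynomial $p$ positive on $P^\circ$, let $\G(p):=\exp\E\log p(X)$ be its geometric mean. Our first main result is a formula for $\rho$ on every polytope.

\begin{theorem}\label{thm:formula}
The number $\rho(f)$ is the least $r\ge0$ such that
\begin{equation}\label{eq:holder}
\frac{|f(z)|}{\G(f)}\le\Big(\max_i\frac{|g_i(z)|}{\G(g_i)}\Big)^{r}
\end{equation}
for every $z\in\C^d$ and every random point $X$.
\end{theorem}

A decomposition of degree $r$ implies \eqref{eq:holder} by H\"older's inequality, as we show in Section \ref{sec:lower}. The content of the theorem is the converse. For it we extend $f$ to a suitable analytic function in Section \ref{sec:extend}, and we turn that function into a polynomial in Section \ref{sec:gen}. The theorem of Tan and To is used in the last step.

Our second main result says how large $\rho$ can be.

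\begin{theorem}\label{thm:bounds}
\leavevmode
\begin{enumerate}
\item On every polytope, $\rho(f)\le400\,dD^2\kappa$.
\item For all $d\ge1$, $D\ge2$ and $\kappa\ge2$, there are a $d$-dimensional polytope and a positive polynomial $f$ on it, of degree at most $D$ and with $\fmax/\fmin\le\kappa$, such that $\rho(f)\ge dD^2\kappa/300$.
\item On a simplex, $\rho(f)\le\frac32D^2\kappa$.
\item On a box, $\rho(f)\le C_D\,\kappa$, where $C_D$ depends only on $D$.
\item If $d\ge2$ is a power of two, some quadratic polynomial on $[-1,1]^d$ has $\kappa\le2$ and $h(f)\ge\sqrt d/7$.
\end{enumerate}
\end{theorem}

Part 5 is a standard kind of integrality gap, included for comparison. Together with part 4, it shows that taking the power first can lower the degree by an unbounded factor, even for quadratics with $\kappa\le 2$.

Part 1 also controls the shift used in \cite{DDK}. Let $f$ be nonconstant and of any sign, let $0<\epsilon\le1$, and put $s=-\fmin+\epsilon(\fmax-\fmin)$. Then $(f+s)^k$ has a decomposition of degree $O(dD^2k/\epsilon)$ for all large $k$, whatever the shape of $P$ and its number of facets. Our results are asymptotic, and we do not estimate how large $k$ must be.

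Parts 2 and 5 are proved in Section \ref{sec:examples}, and the other parts in Section \ref{sec:bounds}.

\section{Using H\"older's inequality to bound the degree from below}\label{sec:lower}

Since $P$ is bounded and has interior, some combination of the $g_i$ with strictly positive coefficients equals $1$. Rescaling the $g_i$ changes neither $h$ nor \eqref{eq:holder}, so we assume $\sum_ig_i=1$. Put
\[
\eta(z,X):=\max_i\log\frac{|g_i(z)|}{\G(g_i)} .
\]
With $x=\E X$, Jensen's inequality gives $\G(g_i)\le(\E\sqrt{g_i(X)})^2\le g_i(x)$. Hence
\[
1\le\sum_i|g_i(z)|\le e^{\eta(z,X)},
\]
and $\eta(z,X)\ge0$. We will also use that the inequality $|g_i(z)|\le e^\eta(\E\sqrt{g_i(X)})^2$ is equivalent to
\begin{equation}\label{eq:var}
e^\eta g_i(x)-\Re g_i(z)\ \ge\ e^\eta\Var\sqrt{g_i(X)}+\big(|g_i(z)|-\Re g_i(z)\big).
\end{equation}
Let $r(f)$ denote the least exponent in \eqref{eq:holder}.

\begin{lemma}\label{lem:easy}
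We have $r(f^k)=k\,r(f)$ and $D\le r(f)\le\rho(f)$.
\end{lemma}

\begin{proof}
The mean $\G$ is multiplicative, which gives the first claim. It is also superadditive: Jensen's inequality gives $\G(p/(p+q))+\G(q/(p+q))\le1$. So if $f=\sum_{|\alpha|\le t}c_\alpha g^\alpha$ with $c_\alpha\ge0$, then
\[
|f(z)|\le e^{t\eta(z,X)}\sum_\alpha c_\alpha\G(g^\alpha)\le e^{t\eta(z,X)}\G(f).
\]
Thus $r(f)\le h(f)$. Applying this to $f^k$ gives $r(f)\le\rho(f)$. To see that $r(f)\ge D$, let $z\to\infty$ along a line on which $f$ has degree $D$.
\end{proof}

\subsection{Examples and comparison with the ordinary degree}\label{sec:examples}

Let $T_m$ be the Chebyshev polynomial of degree $m$.

\begin{proof}[Proof of Theorem \ref{thm:bounds}, part 2]
Our first example works on every polytope. Let $\ell$ be an affine map of $P$ onto $[-1,1]$, and choose $p_\pm\in P$ with $\ell(p_\pm)=\pm1$. Let $m\ge D/5$ be the largest odd integer not exceeding $D/2$, and let $f=1+(\kappa-1)T_m(\ell)^2$. Take
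\[
X\equiv x:=\frac{p_++p_-}2,\qquad z:=x+\ii y\,\frac{p_+-p_-}2,\qquad y^2:=\frac4{(\kappa-1)m^2}.
\]
(If $x\notin P^\circ$, approximate $p_\pm$ by interior points.) Then $|g_i(z)|^2\le(1+y^2)g_i(x)^2$, so $\eta(z,X)\le y^2/2$. Also $f(x)=1$, and $f(z)\le-3$ because $T_m(\ii y)^2\le-m^2y^2$. Lemma \ref{lem:easy} gives
\[
\rho(f)\ge(\kappa-1)m^2/2\ge D^2\kappa/100 .
\]
This settles $d\le3$. It also shows that part 3 has the right order.

Now let $d\ge4$, $m=\lfloor D/2\rfloor$, and $f(x)=1+\frac{\kappa-1}2\big(1-T_m(\|x\|_2)^2\big)$. Let $P$ contain the closed unit ball in its interior, and be so close to it that $f>0$ on $P$ and $\fmax/\fmin\le\kappa$. Let $\xi$ be uniform on the unit sphere. For $0<s<1$ put
\[
z:=se_1,\qquad X:=\frac{(\xi_1+s,\ \sqrt{1-s^2}\,\xi_2,\ \dots,\ \sqrt{1-s^2}\,\xi_d)}{1+s\xi_1}.
\]
Then $\|X\|_2=1$, so $\G(f)=1$. The function $(1+s\xi_1)g_i(X)$ is affine in $\xi$, is positive on the sphere, and equals $g_i(z)$ at $\xi=0$. It therefore has the form $g_i(z)(1+\langle a_i,\xi\rangle)$ with $\|a_i\|_2<1$. The function
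\[
\phi(s):=\E\log(1+s\xi_1)=\tfrac12\E\log(1-s^2\xi_1^2)
\]
is decreasing, so
\[
\eta(z,X)=\max_i\big(\phi(s)-\phi(\|a_i\|_2)\big)\le\phi(s)-\phi(1)\le(1-s)\,\E\frac{\xi_1^2}{1-\xi_1^2}=\frac{1-s}{d-3}.
\]
The last expectation is that of a ratio of independent $\chi^2$ variables with $1$ and $d-1$ degrees of freedom. On the other hand, $\log f(z)\sim(\kappa-1)m^2(1-s)$ as $s\to1$. Hence $\rho(f)\ge(d-3)(\kappa-1)m^2\ge dD^2\kappa/72$.
\end{proof}

By Lemma \ref{lem:ellipse} below, a constant $X$ never forces an exponent above $\frac32D^2\kappa$. So for large $d$, the second example shows that comparisons with a single real point, as in \cite{DA,TT}, do not determine $\rho$.

\begin{proof}[Proof of Theorem \ref{thm:bounds}, part 5]
We round locally defined Gaussian vectors, in the manner of \cite{CMM}. Let $d=2m$, let $B$ be an $m\times m$ Hadamard matrix, and put $f(x,y)=3+m^{-3/2}x^TBy$. Then $2\le f\le4$ on the box. Let $t=h(f)$. Every principal submatrix of order at most $t$ of
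\[
\begin{pmatrix}I&-B/t\\-B^T/t&I\end{pmatrix}
\]
is diagonally dominant, and hence is the covariance of a centered Gaussian vector. The laws of the signs of these vectors are compatible under restriction. They therefore define a linear functional on polynomials of degree at most $t$. It is nonnegative on each $g^\alpha$ with $|\alpha|\le t$, since such a product involves at most $t$ variables. Its value on $x_iy_j$ is $-\frac2\pi B_{ij}\arcsin(1/t)$. Applying it to $f$ gives $0\le3-2\sqrt m/(\pi t)$, so $t\ge\sqrt d/7$.
\end{proof}

\section{Extending a polynomial from the polytope to a simplex}\label{sec:extend}

For $z\in\C^n$ write $\sigma(z)=\sum z_i$, $|z|=(|z_1|,\dots,|z_n|)$ and $\|z\|=\sigma(|z|)$. Inequalities, logarithms and exponentials of vectors are taken coordinatewise. Let $H=\{\sigma=1\}\subset\R^n$, and let $\Delta=H\cap\R^n_{\ge0}$, with relative interior $\Delta^\circ$. A subscript $\C$ denotes complexification.

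As in \cite{PR}, we use $(g_1,\dots,g_n)$ to identify $\R^d$ with an affine subspace $V\subseteq H$, so that $P=V\cap\Delta$ and $g_i(z)=z_i$. Let $L$ be the linear span of $V$. Then $h(f)\le t$ exactly when $f$ agrees on $P$ with a form of degree $t$ that has nonnegative coefficients. We extend $f$ to a polynomial on $H$ that is positive on $\Delta$, by adding to any extension a large multiple of the squared distance to $V$.

For $0<\delta\le1$ let
\[
\Gamma_\delta:=\{z\in\C^n:\|z\|<(1+\delta)|\sigma(z)|\},\qquad U_\delta:=\Gamma_\delta\cap H_\C .
\]
The sets $U_\delta$ are convex and form a basis of neighborhoods of $\Delta$ in $H_\C$.

Call a function $\Phi:\R^n_{>0}\to\R$ \emph{admissible of degree $t$} if $u\mapsto\Phi(e^u)$ is convex and nondecreasing in each variable, and $\Phi(\lambda y)=\Phi(y)+t\log\lambda$ for $\lambda>0$. If $B$ is a nonnegative matrix with no zero row, then $y\mapsto\Phi(By)$ is again admissible, because the coordinates of $\log(Be^u)$ are convex and nondecreasing in $u$.

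For an integer $t\ge D$, a \emph{majorant of $f$ of degree $t$} is a function $Q$ that is holomorphic and homogeneous of degree $t$ on some $\Gamma_\delta$, is positive on $\R^n_{\ge0}\setminus\{0\}$, and satisfies:
\begin{enumerate}
\item[(a)] $\log Q$ is admissible, and $Q=f$ on $P$;
\item[(b)] $|Q(z)|\le Q(|z|)$ for $z\in U_\delta$;
\item[(c)] $|f(z)|\le Q(|z|)$ for $z\in V_\C$.
\end{enumerate}
The goal of this section is to construct a majorant. We begin with two perturbation lemmas.

\begin{lemma}\label{lem:taylor}
Let $\psi$ be holomorphic on $U_\delta$ and real at real points, with first and second derivatives bounded by $\epsilon$. Let $z\in H_\C$, let $X$ be any random vector in $\Delta$, and let $\eta<\log(1+\delta)$. Suppose $|z_i|\le e^\eta(\E\sqrt{X_i})^2$ for all $i$. Then $z\in U_\delta$ and
\[
|\Re\psi(z)-\E\psi(X)|\le C\epsilon\eta,
\]
where $C$ depends only on $n$.
\end{lemma}

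\begin{proof}
Let $x=\E X$. The left sides of \eqref{eq:var} are nonnegative and sum to $e^\eta-1=O(\eta)$. It follows that $\|z\|\le e^\eta$, and that the three quantities
\[
\|x-\Re z\|,\qquad \sum_i(\Im z_i)^2\le\sum_i2|z_i|(|z_i|-\Re z_i),\qquad \sum_i\Var X_i\le4\sum_i\Var\sqrt{X_i}
\]
are $O(\eta)$. By Taylor's theorem, each of $\psi(x)-\psi(\Re z)$, $\Re\psi(z)-\psi(\Re z)$ and $\E\psi(X)-\psi(x)$ is $O(\epsilon\eta)$. In the last two differences the linear term vanishes.
\end{proof}

Fix $x_0\in P^\circ$. For $0<\tau<1$ let $A_\tau z:=(1-\tau)z+\tau\sigma(z)x_0$ and $f_\tau:=f\circ A_\tau^{-1}$. The matrix $A_\tau$ has positive entries and preserves $\sigma$ and $L$. It will keep our construction away from the boundary of $\Delta$.

\begin{lemma}\label{lem:dilate}
For small $\tau$, the polynomial $f_\tau$ is positive on $\Delta$ and $r(f_\tau)\le r(f)+1$.
\end{lemma}

\begin{proof}
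Choose $\delta$ so that $f$ has no zero on the closure of $U_\delta$. As $\tau\to0$, the function $\log(f_\tau/f)$ and its first two derivatives tend to zero uniformly on $U_\delta$. Let $z\in V_\C$, let $X$ be a random point, and put $\eta=\eta(z,X)$. If $e^\eta<1+\delta$, Lemma \ref{lem:taylor} gives \eqref{eq:holder} for $f_\tau$ with exponent $r(f)+o(1)$.

Suppose $e^\eta\ge1+\delta$. Uniformly on $V_\C$ we have $|f_\tau(z)-f(z)|\le o(1)\|z\|^D\le o(1)e^{D\eta}$. Since $D\le r(f)$,
\[
|f_\tau(z)|\le(1+o(1))\,e^{r(f)\eta}\,\G(f_\tau),
\]
and $1+o(1)\le1+\delta\le e^\eta$ for small $\tau$.
\end{proof}

\begin{proposition}\label{prop:majorant}
The polynomial $f$ has a majorant of degree $\lceil r(f)\rceil+3$.
\end{proposition}

\begin{proof}
Fix $\tau$ as in Lemma \ref{lem:dilate}. Write $A=A_\tau$ and $t=\lceil r(f)\rceil+1\ge r(f_\tau)$. Let $K\subset\Delta^\circ$ be a compact convex neighborhood of $A\Delta$ in $H$, and let $\mathcal K=\R_{>0}K$. The number $\epsilon>0$ below is chosen small in terms of these data.

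\smallskip\noindent\emph{Step 1: a convex envelope.} For $y\in\R^n_{>0}$ define
\[
\Phi(y):=\inf_X\Big\{\E\log f_\tau(X)+t\max_i\big(\log y_i-\E\log X_i\big)\Big\},
\]
where $X$ ranges over random points. The maximum is at least $\log\sigma(y)$, so $\Phi$ is finite. The expression in braces is jointly convex in $\log y$ and the law of $X$. Hence $\Phi$ is admissible of degree $t$. Since $t\ge r(f_\tau)$,
\begin{equation}\label{eq:envelope}
\log|f_\tau(w)|\le\Phi(y)\qquad\text{whenever } w\in V_\C \text{ and } |w|\le y .
\end{equation}
Taking $X$ constant shows that $\Phi=\log f_\tau$ on $P^\circ$. In particular, the restriction of $\Phi$ to $L\cap\R^n_{>0}$ is smooth.

\smallskip\noindent\emph{Step 2: smoothing.} Let $\nu$ and $\nu'$ be probability measures with smooth, compactly supported densities on $L\cap\R^n_{>0}$ and on $\R^n_{>0}$, respectively. Put
\[
\Phi_*(y):=\iint\Phi\big(y+\sigma(y)(v+v')\big)\,d\nu(v)\,d\nu'(v').
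\]
This function is admissible of degree $t$, and $\Phi_*\ge\Phi$. It is smooth because $\nu*\nu'$ has a smooth density on $\R^n$.

The function $\Phi_\nu(y):=\int\Phi(y+v)\,d\nu(v)$ has derivatives of all orders in the directions of $L$, and they are continuous on $\R^n_{>0}$. So as the support of $\nu'$ shrinks to $0$, we have $\Phi_*\to\Phi_\nu$ in $C^2$ on compact subsets of $P^\circ$. As the support of $\nu$ shrinks to $0$, we have $\Phi_\nu\to\log f_\tau$ in the same sense. Choosing $\nu$ and then $\nu'$, we can make the restriction of $\Phi_*-\log f_\tau$ as small as we wish in $C^2$ on any given compact subset of $P^\circ$.

\smallskip\noindent\emph{Step 3: an analytic extension.} Let $\chi$ be a smooth function on $H$ with compact support in $\Delta^\circ$, equal to $1$ near $K$. Let $\phi:=\chi\cdot(\Phi_*-\log f_\tau)$, and let $\pi:H\to V$ be the orthogonal projection. By Step 2 we can make $\phi\circ\pi$ small in $C^2$. Next, choose a real polynomial $p$ that is close to $\phi$ in $C^2$ on a ball containing $\Delta\cup\pi(\Delta)$. The function
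\[
\Psi:=\log f_\tau+p-p\circ\pi
\]
is holomorphic near $\Delta$ in $H_\C$, and it equals $\log f_\tau$ on $P$. On $K$ we have $\Psi-\Phi_*=(p-\phi)-p\circ\pi$. We can therefore arrange that $\psi:=\Psi-\Phi_*$ has norm at most $\epsilon$ in $C^2(K)$. Define
\[
\Theta(y):=\Psi\big(y/\sigma(y)\big)+(t+1)\log\sigma(y).
\]
On $\mathcal K$ this reads
\begin{equation}\label{eq:theta}
\Theta(y)=\Phi_*(y)+\psi\big(y/\sigma(y)\big)+\log\sigma(y).
\end{equation}

Let $\mathbf 1=(1,\dots,1)$. In the coordinates $u=\log y$, the function $\log\sigma$ has positive gradient and has Hessian positive definite on $\mathbf 1^\perp$, both uniformly on $\mathcal K$. The term $\psi$ is constant in the direction $\mathbf 1$, and its first two derivatives are $O(\epsilon)$. So for small $\epsilon$ the following holds on $\mathcal K$, in the coordinates $u$: the gradient of $\Theta$ has positive entries with sum $t+1$, and its Hessian annihilates $\mathbf 1$ and is uniformly positive definite on $\mathbf 1^\perp$. Put
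\[
Q(z):=\sigma(z)^{t+2}\exp\Psi\big(Az/\sigma(z)\big),\qquad\text{so that}\qquad \log Q(y)=\Theta(Ay)+\log\sigma(y).
\]
Then $Q$ is holomorphic on $\Gamma_\delta$ for small $\delta$, and $Q=f_\tau\circ A=f$ on $P$. Since $A$ maps $\R^n_{>0}$ into $\mathcal K$, the chain rule shows that $\log Q$ is admissible. This proves (a).

\smallskip\noindent\emph{Step 4: property (b).} Let $z\in U_\delta$ and $w=Az$. For small $\delta$, both $|w|$ and $A|z|$ lie in $\mathcal K$, and $w=|w|e^{\ii\theta}$ with $\theta\in\R^n$ small. Multiplying $w$ by a unit scalar does not change $\Re\Theta(w)$, so we may take $\theta\perp\mathbf 1$. Then
\[
\Re\Theta(w)=\Theta(|w|)-\tfrac12\nabla_u^2\Theta(|w|)[\theta,\theta]+O(\|\theta\|^3)\le\Theta(|w|)
\]
once $\delta$ is small enough. Moreover $|w|\le A|z|$, and $\Theta$ is nondecreasing on the convex set $\mathcal K$. Hence $\log|Q(z)|\le\Theta(A|z|)\le\log Q(|z|)$.

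\smallskip\noindent\emph{Step 5: property (c).} Let $z\in V_\C$ and $w=Az$, so that $f(z)=f_\tau(w)$. If $\log\|z\|\ge\epsilon$, then \eqref{eq:theta} and \eqref{eq:envelope} give
\[
\log Q(|z|)\ge\Theta(A|z|)\ge\Phi(A|z|)\ge\log|f_\tau(w)|.
\]

Suppose $\log\|z\|<\epsilon$. In the rest of the proof, implied constants do not depend on $\epsilon$ or on the choices in Steps 2 and 3. Write $w=x+\ii v$. As in Lemma \ref{lem:taylor}, applied with $X\equiv|z|/\|z\|$, we have $\|v\|^2=O(\log\|z\|)$. Also $x$ and $A|z|$ lie within $O(\epsilon)$ of the point $A|z|/\|z\|\in A\Delta$. So $x\in P^\circ$, and a ball of fixed radius about $\log x$ lies in $\log\mathcal K$ and contains $\log(A|z|)$. Let $a=\nabla_u\Theta(x)$. By convexity,
\begin{equation}\label{eq:tangent}
\Theta(y)\ge\log f_\tau(x)+\sum_ia_i\log(y_i/x_i)
\end{equation}
when $\log y$ is in this ball.

For small real $s$, the point $y=x+sv$ lies in $P$, where $\Theta=\log f_\tau$. Equality holds in \eqref{eq:tangent} at $s=0$, so $\partial_v^2\log f_\tau(x)\ge-\sum_ia_iv_i^2/x_i^2$. Since $a\ge0$ and $\sum a_i=t+1$, we obtain
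\begin{align*}
\log|f_\tau(w)|&=\log f_\tau(x)-\tfrac12\partial_v^2\log f_\tau(x)+O(\|v\|^3)\\
&\le\log f_\tau(x)+\sum_ia_i\log(|w_i|/x_i)+O(\|v\|^3)\ \le\ \Theta(A|z|)+O(\|v\|^3).
\end{align*}
The last step uses $|w|\le A|z|$ and \eqref{eq:tangent}. The error is $O(\sqrt\epsilon)\log\|z\|$, which is at most $\log\|z\|$ for small $\epsilon$. This proves (c).
\end{proof}

\section{A generating function for the powers of a majorant}\label{sec:gen}

We use three classical facts from several complex variables \cite[Sections 2.5, 5.5 and 7.4]{Hor}.
\begin{itemize}
\item A complete, logarithmically convex Reinhardt domain $\Omega\ni0$ is a domain of holomorphy.
\item If such a domain is the union of open sets $\Omega_1$ and $\Omega_2$, then each holomorphic function on $\Omega_1\cap\Omega_2$ is the difference of holomorphic functions on $\Omega_2$ and $\Omega_1$ (the first Cousin problem).
\item Each holomorphic function on $\Omega\cap L_\C$ extends holomorphically to $\Omega$.
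\end{itemize}
Extending a generating series over such a domain is a known way to extend high powers with little loss of norm; compare \cite{Bost}. Here we must also prescribe the behavior of the extension near the positive orthant, in order to apply the following criterion.

\begin{theorem}[Tan and To {\cite[Theorem 1.1]{TT}}]\label{thm:TT}
Let $F$ be a nonconstant real form in $n$ variables. Suppose that $F$ is positive at the coordinate vectors, that $\partial_iF>0$ on $\{y\in\R^n_{\ge0}\setminus\{0\}:y_i=0\}$ for each $i$, and that $|F(z)|<F(|z|)$ for all $z\notin\C\cdot\R^n_{\ge0}$. Then all coefficients of $F^j$ are positive for all large $j$.
\end{theorem}

\begin{proposition}\label{prop:poly}
If $f$ has a majorant of degree $t$, then $\rho(f)\le t+1$.
\end{proposition}

\begin{proof}
Let $Q$ be the majorant, defined on $\Gamma_\delta$. Put $R=\sigma Q$, $R(0)=0$ and $m=t+1$. Let $\hat f$ be the form of degree $m$ on $L_\C$ that equals $f$ on $V_\C$. By the identity theorem, $R=\hat f$ on $\Gamma_\delta\cap L_\C$. Properties (b) and (c) give
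\begin{equation}\label{eq:gap}
|R(z)|\le\frac{|\sigma(z)|}{\|z\|}R(|z|)\ \text{ on }\Gamma_\delta,\qquad
|\hat f(z)|\le\frac{|\sigma(z)|}{\|z\|}R(|z|)\ \text{ on }L_\C\setminus\{0\}.
\end{equation}
Fix $0<\gamma<\delta$. By (a), the set $\Omega:=\{z:R(|z|)<1+\gamma\}$ is a bounded, complete, logarithmically convex Reinhardt domain.

Let $Z:=\{z\in\Omega\cap\Gamma_\delta:R(z)=1\}$. By \eqref{eq:gap}, the points of $Z$ lie in $\Gamma_\gamma$ and satisfy $R(|z|)\ge1$. Hence $Z$ is closed in $\Omega$. For the same reason, the solutions of $\hat f=1$ in $\Omega\cap L_\C$ lie in $\Gamma_\gamma$, and therefore in $Z$. The open sets $\Omega_1:=\Omega\cap\Gamma_\delta$ and $\Omega_2:=\Omega\setminus Z$ cover $\Omega$. So there are holomorphic functions $B$ on $\Omega_1$ and $M$ on $\Omega_2$ with
\[
M-B=\frac1{1-R}\qquad\text{on }\Omega_1\cap\Omega_2 .
\]
On $L_\C$, the functions $B$ and $M-1/(1-\hat f)$ glue to a holomorphic function on $\Omega\cap L_\C$. Extend it to $\Omega$ and subtract the extension from both $M$ and $B$. Now $M=1/(1-\hat f)$ on $\Omega_2\cap L_\C$. Replacing $M(z)$ by $\frac12\big(M(z)+\overline{M(\bar z)}\big)$, and $B$ likewise, we may assume that $M$ has real Taylor coefficients at $0$.

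Let $F_k$ be the homogeneous part of degree $km$ of this Taylor series. Then $F_k=f^k$ on $P$. We claim that $F_k$ satisfies the hypotheses of Theorem \ref{thm:TT} when $k$ is large.

Fix $1<b<1+\gamma$, and let $z$ range over the compact set $\{R(|z|)=b\}$. If $z\notin\Gamma_\gamma$, then $\lambda\mapsto M(\lambda z)$ is holomorphic for $|\lambda|\le1$. If $z$ is in the closure of $\Gamma_\gamma$, then
\[
\lambda\longmapsto B(\lambda z)=M(\lambda z)-\frac1{1-\lambda^mR(z)}
\]
is holomorphic for $0<|\lambda|\le1$, and the right side shows that the singularity at $0$ is removable. In both cases the function is bounded on $|\lambda|=1$, uniformly in $z$, by compactness. Cauchy's estimate and homogeneity give a constant $C$ such that
\begin{equation}\label{eq:cauchy}
|F_k(z)-R(z)^k|\le Cb^{-k}R(|z|)^k\ \text{ on }\Gamma_\gamma,\qquad
|F_k(z)|\le Cb^{-k}R(|z|)^k\ \text{ off }\Gamma_\gamma .
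\end{equation}

Choose $0<\beta<\gamma/2$ so that $R(|z|)\le\sqrt b\,|R(z)|$ on $\Gamma_{2\beta}$. Then $\psi_k:=\log(F_k/R^k)$ tends to zero uniformly on $\Gamma_{2\beta}$, and its derivatives tend to zero uniformly on $U_\beta$. Thus, for large $k$, we have on $\Delta$
\[
F_k>0\qquad\text{and}\qquad \partial_i\log F_k=k\,\partial_i\log R+\partial_i\psi_k\ge k-o(1)>0 .
\]
These are the first two hypotheses.

For the third, let $z\notin\C\cdot\R^n_{\ge0}$. If $z\notin\Gamma_\beta$, then \eqref{eq:gap} and \eqref{eq:cauchy} give, for large $k$,
\[
|F_k(z)|\le\big(Cb^{-k}+(1+\beta)^{-k}\big)R(|z|)^k<(1-Cb^{-k})R(|z|)^k\le F_k(|z|).
\]
If $z\in\Gamma_\beta$, scale it so that $\sigma(z)=1$. Then $\|z\|>1$. Apply \eqref{eq:gap}, and apply Lemma \ref{lem:taylor} to $\psi_k$ with $X\equiv|z|/\|z\|$ and $\eta=\log\|z\|$. Uniformly in $z$, this gives
\[
\log|F_k(z)|-\log F_k(|z|)\le(-k+o(1))\log\|z\|<0 .
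\]
The claim follows. So for some $k$ and $j$, the form $F_k^j$ has positive coefficients, and $h(f^{kj})\le kjm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Propositions \ref{prop:majorant} and \ref{prop:poly} give $\rho(f)\le r(f)+5$ for every $f$. Applied to $f^k$, this reads $k\rho(f)\le k\,r(f)+5$. Let $k\to\infty$ and use Lemma \ref{lem:easy}.
\end{proof}

\section{Degree guarantees for polytopes, simplices and boxes}\label{sec:bounds}

By Theorem \ref{thm:formula}, it remains to estimate $r(f)$. We return to coordinates in $\R^d$ and scale $f$ so that $1/\kappa\le f\le1$ on $P$. The first lemma uses inscribed ellipses, a method due to Sarantopoulos \cite{Sar}.

\begin{lemma}\label{lem:ellipse}
Let $x\in P$, $z\in\C^d$ and $s>0$ satisfy $|g_i(z)|\le g_i(x)\cosh s$ for all $i$. Put $u=(\cosh s)^{D^2}-1$. Then
\[
\text{\rm(i)}\ \ |f(z)-\tfrac12|\le\tfrac12e^{Ds},\qquad
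\text{\rm(ii)}\ \ \Re f(z)\ge-\tfrac12u,\qquad
\text{\rm(iii)}\ \ |f(z)|\le f(x)(\cosh s)^{\frac32D^2\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda:\R^2\to\R^d$ be the real affine map with $\Lambda(1/\cosh s,0)=x$ and $\Lambda(\cosh s,\ii\sinh s)=z$. Write $g_i(\Lambda(y_1,y_2))=c+ay_1+by_2$. The squared hypothesis is
\[
(c+a\cosh s)^2+b^2\sinh^2s\le(c\cosh s+a)^2,
\]
which simplifies to $a^2+b^2\le c^2$. Since $g_i(x)\ge0$, we have $c\ge0$. So $\Lambda$ maps the unit disc into $P$.

The trigonometric polynomial $S(\theta):=f(\Lambda(\cos\theta,\sin\theta))$ has degree at most $D$ and values in $[0,1]$, and $S(\ii s)=f(z)$. Bernstein's inequality gives $|S^{(j)}(0)|\le D^j/2$ for $j\ge1$. Also $\cosh Ds\le(\cosh s)^{D^2}$, as one sees from the logarithmic derivatives. Summing the Taylor series of $S$ gives (i) and (ii).

By the Fej\'er--Riesz theorem, $S=S_1^2+S_2^2$ for real trigonometric sums $S_1,S_2$ with frequencies in $\{-D/2,-D/2+1,\dots,D/2\}$. Let
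\[
W(\theta):=S_1(\theta)S_1(-\theta)+S_2(\theta)S_2(-\theta).
\]
This is an even trigonometric polynomial of degree at most $D$, and $|W|\le1$ by the Cauchy--Schwarz inequality. Its Taylor series gives
\[
|f(z)|\le|S_1(\ii s)|^2+|S_2(\ii s)|^2=W(\ii s)\le S(0)+u .
\]
Markov's inequality on a diameter of the disc gives $S(0)\le f(x)+\frac12D^2(1-1/\cosh s)\le f(x)+\frac12u$. Therefore $|f(z)|\le f(x)(1+\frac32\kappa u)\le f(x)(1+u)^{3\kappa/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}, part 3]
In the notation of Section \ref{sec:extend}, we have $P=\Delta$. Let $t=\frac32D^2\kappa$ and $\Phi(y)=\log f(y/\sigma(y))+t\log\sigma(y)$. Lemma \ref{lem:ellipse}(iii), with $x=|z|/\|z\|$, gives $\log|f(z)|\le\Phi(|z|)$ on $H_\C$.

By homogeneity, $\Re\Phi(e^{u+\ii\theta})\le\Phi(e^u)$ for small real $\theta$. So $\Phi(e^u)$ has positive semidefinite Hessian and is convex. It has a finite limit as any one $u_i\to-\infty$, so it is nondecreasing in each variable. With $\eta=\eta(z,X)$, monotonicity and Jensen's inequality give
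\[
\log|f(z)|\le\Phi(|z|)\le t\eta+\Phi(e^{\E\log X})\le t\eta+\E\log f(X).\qedhere
\]
\end{proof}

For the rest of the section, fix $z\in\C^d$, a random point $X$, and a number $\eta>\eta(z,X)$. Put
\[
x:=\E X,\qquad Y:=X-x,\qquad \Rem(y):=f(x+y)-f(x)-\langle\nabla f(x),y\rangle .
\]
Let $q:=(e^\eta x-\Re z)/(e^\eta-1)$. Here \eqref{eq:var} holds strictly, so $q\in P^\circ$ and $\Var\sqrt{g_i(X)}\le\eta\,g_i(q)$. Since $\E\sqrt{g_i(X)}\le\sqrt{g_i(x)}$, it follows that
\begin{equation}\label{eq:hellinger}
\E\big(\sqrt{g_i(X)}-\sqrt{g_i(x)}\big)^2\le2\Var\sqrt{g_i(X)}\le2\eta\,g_i(q).
\end{equation}

\begin{lemma}\label{lem:remainder}
The following inequalities hold.
\begin{enumerate}
\item[\rm(i)] $\E|\Rem(Y)|\le40\,dD^2\eta$.
\item[\rm(ii)] $\log|f(z)|-\E\log f(X)\le258\,D^2\kappa\,\eta+3\kappa\,\E|\Rem(Y)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta>0$ let $a_i=\sqrt{g_i(x)}$ and $b_i=\frac12\sqrt{\beta g_i(q)}$. Define linear forms and a norm by
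\[
\ell_i(y):=\frac{g_i(x+y)-g_i(x)}{2a_ib_i+b_i^2},\qquad N(y):=\max_i|\ell_i(y)| .
\]
We record two properties of them.

First, let $\omega(s)=\min(|s|,s^2)$. If $\sqrt{g_i(X)}=a_i+\tau b_i$, then $|\ell_i(Y)|\le\max(|\tau|,\tau^2)$, so $\omega(\ell_i(Y))\le\tau^2$. By \eqref{eq:hellinger},
\begin{equation}\label{eq:huber}
\E\,\omega(\ell_i(Y))\le8\eta/\beta .
\end{equation}

Second, let $z'=x+\zeta y$, where $N(y)\le1$ and $\zeta\in\C$ has $|\zeta|\le1$. For a unit complex number $\xi$, put $c=|\xi-1|\le2$. Then
\[
\Re\big((\xi-1)g_i(z')\big)\le-\tfrac12c^2a_i^2+c(2a_ib_i+b_i^2)\le4b_i^2 .
\]
Maximizing over $\xi$ gives $|g_i(z')|\le\Re g_i(z')+\beta g_i(q)=(1+\beta)g_i(x')$, where $x'=(\Re z'+\beta q)/(1+\beta)$. In particular $x'\in P$. So Lemma \ref{lem:ellipse} applies to $z'$ with $\cosh s=1+\beta$.

\smallskip
(i) Take $\beta=D^{-2}$. Then $Ds\le\sqrt2$, and $|f(z')-\frac12|\le2.1$. Cauchy's estimate in $\zeta$ gives $|\langle\nabla f(x),y\rangle|\le2.1N(y)$. Hence $|\Rem(\zeta y)|\le5$ when $N(y)\le1$ and $|\zeta|\le1$. The Schwarz lemma now gives $|\Rem(y)|\le5N(y)^2$ for $N(y)\le1$. If $N(y)\ge1$ and $x+y\in P$, then $|\Rem(y)|\le1+2.1N(y)$. In both cases $|\Rem(Y)|\le5\,\omega(N(Y))$.

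John's theorem \cite{John}, applied to the unit ball of $N$, gives weights $c_i\ge0$ with $\sum c_i=d$ and $N(y)^2\le\sum c_i\ell_i(y)^2$ for all $y$. Dividing by $\max(1,N(y))$ gives $\omega(N(y))\le\sum c_i\,\omega(\ell_i(y))$. Now (i) follows from \eqref{eq:huber}.

\smallskip
(ii) Take $\beta=f(x)/D^2$. Then $u\le e^{f(x)}-1\le2f(x)$ in Lemma \ref{lem:ellipse}, so $\Re f(z')\ge-f(x)$. A holomorphic function $F$ with nonnegative real part on the unit disc satisfies $|F'(0)|\le2\Re F(0)$. Applying this to $F(\zeta)=f(x+\zeta y)+f(x)$ shows that
\[
\ell(y):=\langle\nabla f(x),y\rangle/f(x)
\]
satisfies $|\ell|\le4N$. Thus $\ell/4$ is a convex combination of the forms $\pm\ell_i$.

The function $\varphi(s)=s^2/(1+|s|)$ is even, convex and $1$-Lipschitz. It satisfies $\varphi\le\omega$ and $\varphi(4s)\le16\varphi(s)$. By \eqref{eq:huber},
\[
\E\,\varphi(\ell(Y))\le128\,D^2\eta/f(x).
\]
Let $W:=f(X)/f(x)-1=\ell(Y)+\Rem(Y)/f(x)$. Since $1+W\ge1/(\kappa f(x))$ and $\kappa f(x)\ge1$,
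\[
\log(1+W)\ge W-\frac{W^2}{1+W}\ge W-2\kappa f(x)\varphi(W)\ge\ell(Y)-3\kappa|\Rem(Y)|-2\kappa f(x)\varphi(\ell(Y)).
\]
Taking expectations gives
\[
\log f(x)-\E\log f(X)\le256\,D^2\kappa\eta+3\kappa\,\E|\Rem(Y)|.
\]
Finally, $|g_i(z)|\le e^\eta g_i(x)$, so Lemma \ref{lem:ellipse}(iii) gives $\log|f(z)|\le\log f(x)+\frac32D^2\kappa\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}, part 1]
Combine the two parts of Lemma \ref{lem:remainder}, and let $\eta$ decrease to $\eta(z,X)$. This gives $r(f)\le(258+120d)D^2\kappa$.
\end{proof}

The dimension entered only through John's theorem. On a box we replace that step by the following multilinear form of Grothendieck's inequality.

\begin{theorem}[Blei \cite{Blei}, Tonge \cite{Ton}; see {\cite[Theorem 9]{BBLV}}]\label{thm:BT}
For each $j\ge2$ there is a constant $K_j$ with the following property. Let $T$ be a $j$-linear form on $\R^d$ that is bounded by $1$ in absolute value on $([-1,1]^d)^j$. Let $y^{a,l}\in\R^d$, for $1\le a\le j$ and $1\le l\le m$, satisfy $\sum_l(y_i^{a,l})^2\le1$ for all $a$ and $i$. Then $\big|\sum_lT(y^{1,l},\dots,y^{j,l})\big|\le K_j$.
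\end{theorem}

We combine it with a Chebyshev substitution, adapted from the argument by which Anshu, Ben-David and Kundu \cite{ABK} bound fractional block sensitivity.

\begin{proof}[Proof of Theorem \ref{thm:bounds}, part 4]
We may take $P=[0,1]^d$. Below, $C_D$ denotes various constants depending only on $D$. Inequality \eqref{eq:hellinger} is unaffected by rescaling the $g_i$, so it applies to the coordinate functions. It gives $v:=\max_i\E Y_i^2\le8\eta$. By Lemma \ref{lem:remainder}(ii), it suffices to prove
\[
\E|\Rem_j(Y)|\le C_Dv
\]
for each homogeneous part $\Rem_j$ of $\Rem$, where $2\le j\le D$. We may assume $v>0$.

Chebyshev's growth estimate, on lines through the center of the box, gives $|f(x+y)|\le T_D(3)$ for $y\in[-1,1]^d$. Hence $|\Rem_j|\le C_D$ on $[-1,1]^d$. By polarization, the same holds for the symmetric $j$-linear form of $\Rem_j$.

By the law of large numbers, for every large $m$ there are samples $y^1,\dots,y^m\in[-1,1]^d$ of $Y$ with
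\[
\max_i\sum_l(y_i^l)^2\le2mv,\qquad\sum_l|\Rem_j(y^l)|\ge\frac m2\,\E|\Rem_j(Y)| .
\]
Let $M$ be the least odd integer with $M^2\ge2mv$. There is a polynomial $p$ of degree $(M-1)/2$ such that
\[
p(s^2)=\frac{\sin(M\arcsin(s/M))}s\qquad(0<s\le M).
\]
Then $wp(w)^2\le1$ on $[0,M^2]$. Also $p\ge\frac12$ on $[0,1]$, because $s\le M\arcsin(s/M)\le\pi/2$ for $0\le s\le1$. For $b\in\{0,1\}^m$ define
\[
w_i(b):=\sum_lb_l(y_i^l)^2,\qquad
\tilde y_i^l(b):=b_l\,y_i^l\,\frac{p(w_i(b))}{p((y_i^l)^2)},\qquad
U(b):=\sum_l\operatorname{sign}(\Rem_j(y^l))\,\Rem_j(\tilde y^l(b)).
\]
Since $\sum_l\tilde y_i^l(b)^2\le4w_i\,p(w_i)^2\le4$, Theorem \ref{thm:BT} gives $|U(b)|\le C_D$. The function $U$ is a polynomial in $b$ of degree at most $DM$. It satisfies $U(0)=0$ and $U(e_l)=|\Rem_j(y^l)|$.

Average $U$ over independent bits $b_l$ of mean $\theta$. The result is a polynomial in $\theta$ of degree at most $DM$, bounded by $C_D$ on $[0,1]$. Its derivative at $0$ is $\sum_l|\Rem_j(y^l)|$. Markov's inequality gives
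\[
\frac m2\,\E|\Rem_j(Y)|\le2(DM)^2C_D .
\]
As $m\to\infty$ we have $M^2/m\to2v$, which completes the proof.
\end{proof}

To conclude, inequality \eqref{eq:holder} is the only obstruction, to first order in $k$, to decomposing $f^k$ in low degree. Two questions remain open: how large $k$ must be before $h(f^k)/k$ is close to $\rho(f)$, and whether the constant $C_D$ for boxes can be taken to be $O(D^2)$.

\end{document}
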